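# On the convergence of the truncated RSEM algorithm: a short proof and the role of the restart point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Yao's convergence theorem for the truncated recursive stochastic EM (RSEM) algorithm, under his hypotheses and the usual level condition on the restart point. One lemma, a consequence of the mean value theorem, is applied twice. Applied to the Kullback-Leibler divergence, it stops the truncations. Applied to a multiple of the divergence plus a bump function, it rules out a second cluster point. The original statement has no level condition on the restart point, and a Gaussian example shows that it is false in that form. For convex barriers and locally bounded noise variance, we determine exactly the restart points for which the theorem holds.

**AMS Classification Code:** 62 F 12, 62 L 20

**Keywords:** Incomplete data; recursive estimation; random truncations; Lyapounov function.

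## 1 Introduction

When data are incomplete and arrive one at a time, it is natural to look for a recursive substitute for the EM algorithm of (Dempster et al., 1977). One candidate is the RSEM algorithm of (Duflo, 1996) and (Yao, 1999). Its setting is a hidden variable $X$ with density $\pi(x;\theta)$, $\theta\in\Theta\subset\mathbb R^p$, of which only a known function $Y=\Phi(X)$ is seen. With $\mathcal X(y)=\Phi^{-1}(y)$, the density of $Y$ and the conditional density of $X$ are

$$g(y;\theta)=\int_{\mathcal X(y)}\pi(x;\theta)\,dx,\qquad k(x\mid y;\theta)=\mathbf 1_{\mathcal X(y)}(x)\,\frac{\pi(x;\theta)}{g(y;\theta)} .$$

The observations $Y_1,Y_2,\dots$ are i.i.d. with density $g(\cdot\,;\theta_*)$.

**Algorithm RSEM.** *Start from $\theta_0\in\Theta$. Step $n\ge0$ has two parts.*

**R-step:** *simulate $X_{n+1}$ from $k(\cdot\mid Y_{n+1};\theta_n)$.*

**E-step:** *with a gain $\gamma_n>0$, form the proposal*

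$$\theta'_{n+1}=\theta_n+\gamma_n\nabla\log\pi(X_{n+1};\theta_n). \tag{1}$$

The truncated algorithm accepts the proposal if it falls in a current compact set, the *barrier*. Otherwise it restarts from a fixed point $w$ and enlarges the barrier. Theorem 1 of (Yao, 1999) asserts its a.s. convergence to a critical point of the Kullback-Leibler divergence $K$, under hypotheses recalled in §2 and §3. The proof there calls on two outside results: an extension of the stability theorem of (Chen et al., 1988), and a global form of the ODE theorem of (Kushner and Clark, 1978), for which see (Fort and Pagès, 1996).

Direct Lyapounov arguments for such algorithms are given in (Delyon, 1996), (Andrieu et al., 2005) and (Fort et al., 2016, §4.1). The last of these combines a stability theorem with a quantitative descent lemma, and then treats separately the convergence of the Lyapounov values and the approach to the equilibria. The self-contained proof of (Lelong, 2008) is short, but it concerns a single equilibrium with a quadratic Lyapounov function.

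Our proof uses neither the ODE nor a rate of descent. It does not estimate excursions away from the equilibria, and it does not first establish the convergence of $K(\theta_n)$ or the connectedness of the limit set. Instead, we observe that *any two points are separated by a level set of some Lyapounov function*, and that late steps can cross this level set in one direction only.

Several ingredients are borrowed. The subtraction of the tail of the noise series is used in (Lelong, 2008). Trapping a path below a regular level is common to the works above; see also (Benaïm, 1999, Proposition 6.4). Testing recurrence against a whole family of Lyapounov functions is an idea from topological dynamics (Auslander, 1964; Conley, 1978). We are not aware of an earlier use of the bump function argument in stochastic approximation.

One correction is unavoidable. The text of (Yao, 1999) only asks $w$ to lie in the first barrier, and **in that generality the theorem is false**. The theory of expanding truncations requires $w$ to lie below the values of the Lyapounov function on some surrounding sphere; see condition A2(c) in (Lei and Chen, 2014). We restore this condition, with a compact set in place of the ball.

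The crossing lemma is proved in §2 and the theorem in §3. These two sections contain the whole proof. In §4 we examine the remaining restart points and give the counterexample.

## 2 Can a small gradient step climb across a level?

Let

$$K(\theta)=\int g(y;\theta_*)\log\frac{g(y;\theta_*)}{g(y;\theta)}\,dy,\qquad Z=\{\theta\in\Theta:\nabla K(\theta)=0\}.$$

The points of $Z$ are the *equilibria*. We keep Yao's regularity conditions.

**Assumptions (S).** The set $\Theta$ is open and convex, $\log\pi(x;\cdot)$ is twice differentiable, and:

(a). $K$ is of class $C^2$, and its first two derivatives may be taken under the integral.

(b). $\nabla g(y;\theta)=\int_{\mathcal X(y)}\nabla\pi(x;\theta)\,dx$ for every $y$ and $\theta$.

By (b), the mean of $\nabla\log\pi(\cdot\,;\theta)$ under $k(\cdot\mid y;\theta)$ is $\nabla\log g(y;\theta)$. By (a), the mean of the latter under $g(\cdot\,;\theta_*)$ is $-\nabla K(\theta)$. Hence, as Yao observed, (1) reads

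$$\theta'_{n+1}=\theta_n-\gamma_n\left[\nabla K(\theta_n)+\varepsilon_{n+1}\right], \tag{2}$$

where the noise $\varepsilon_{n+1}=-\nabla\log\pi(X_{n+1};\theta_n)-\nabla K(\theta_n)$ has mean zero given the past.

**Lemma 1** *Let $Q\subset\Theta$ be compact, $V\in C^1(\Theta)$ and $a\in\mathbb R$. Suppose that $\nabla V\cdot\nabla K>0$ on $Q\cap\{V=a\}$, and put $U=\{\theta\in\Theta:V(\theta)<a\}$. Then there is $\delta>0$ such that*

$$z\in U,\quad q\in Q,\quad |z-q|\le\delta,\quad 0<\lambda\le\delta\quad\Longrightarrow\quad z-\lambda\nabla K(q)\in U .$$

**Proof.** Otherwise, take a counterexample $(z_j,q_j,\lambda_j)$ for each $\delta=1/j$, and put $z_j^+=z_j-\lambda_j\nabla K(q_j)$. Along a subsequence, $q_j$, $z_j$ and $z_j^+$ tend to one point $q\in Q$, so they eventually lie in a ball contained in $\Theta$. Then $V(z_j)<a\le V(z_j^+)$, whence $V(q)=a$. For some $c_j$ on the segment $[z_j,z_j^+]$, the mean value theorem gives

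$$0<\frac{V(z_j^+)-V(z_j)}{\lambda_j}=-\nabla V(c_j)\cdot\nabla K(q_j)\longrightarrow-\nabla V(q)\cdot\nabla K(q)<0,$$

a contradiction. ■

## 3 Stabilization and convergence from the same lemma

Let $C_0\subset C_1\subset\cdots$ be compact subsets of $\Theta$, and let $w\in C_0$. The truncated algorithm is defined by $\sigma(0)=0$ and

$$\big(\theta_{n+1},\sigma(n+1)\big)=\begin{cases}\big(\theta'_{n+1},\ \sigma(n)\big)&\text{if }\theta'_{n+1}\in C_{\sigma(n)},\\ \big(w,\ \sigma(n)+1\big)&\text{otherwise.}\end{cases} \tag{3}$$

In the second case we say that step $n$ is *truncated*. The gains are

$$\gamma_n=\frac{A}{(n+B)^\alpha},\qquad A,B>0,\quad \tfrac12<\alpha<1. \tag{4}$$

Yao's conditions on the barriers are the following.

**(T.a)** The union of the $C_s$ is $\Theta$.

**(T.b)** $C_0$ is convex. For some $0<\alpha_1<\alpha_2$, the set $C=\{K\le\alpha_2\}$ is a compact subset of $C_0$, and $K\le\alpha_1$ on $Z$.

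**(T.c)** The series $\sum_n\gamma_n\varepsilon_{n+1}$ converges a.s.

Call a point $\xi$ *enclosed* if it belongs to a compact set $D$, contained in some $C_s$, such that

$$K(\xi)<\min_{\partial D}K .$$

Every point of $\{K<\alpha_2\}$ is enclosed, with $D=C$. In particular, every equilibrium is enclosed.

**Theorem 1** *Suppose that*

*(i) Assumptions **(S)** hold;*

*(ii) the barriers satisfy **(T.a-b-c)**;*

*(iii) the equilibria are isolated.*

*If $w$ is enclosed, for instance if $K(w)<\alpha_2$, then the algorithm (3) with gains (4) is a.s. truncated only finitely often and converges to an equilibrium.*

*For an arbitrary $w\in C_0$, the following properties are equivalent on almost every path:*

*(P1) the sequence $(\theta_n)$ has an enclosed cluster point;*

*(P2) only finitely many steps are truncated;*

*(P3) the sequence $(\theta_n)$ converges to an equilibrium.*

**Proof.** The set $Z$ is closed and discrete in the compact set $C$, hence finite. Fix a path on which the series in (T.c) converges, and put

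$$r_n=\sum_{k\ge n}\gamma_k\varepsilon_{k+1},\qquad z_n=\theta_n-r_n .$$

Since $r_n\to0$, the sequences $(z_n)$ and $(\theta_n)$ have the same cluster points. By (2), $\theta'_{n+1}=z_n-\gamma_n\nabla K(\theta_n)+r_{n+1}$, so that

$$z_{n+1}=z_n-\gamma_n\nabla K(\theta_n)\qquad\text{if step $n$ is not truncated.} \tag{5}$$

**Step (1): (P1) implies (P2).** Let $\xi$ be a cluster point enclosed by $D\subset C_s$. We may assume that $\sigma(n)\ge s$ eventually, since otherwise (P2) holds. Choose $a\notin K(Z)$ with $K(\xi)<a<\min_{\partial D}K$, and put $W=D\cap\{K<a\}$. The compact set $D\cap\{K\le a\}$ misses $\partial D$. So $W$ is a neighbourhood of $\xi$ at positive distance from the complement of $D$.

Let $n$ be large and $z_n\in W$. Then $\theta_n\in D$. Since $\nabla K$ is bounded on $D$, we also have $\theta'_{n+1}\in D$, so step $n$ is not truncated, and $z_{n+1}\in D$ by (5). Lemma 1 with $Q=D$ and $V=K$ gives $K(z_{n+1})<a$, that is, $z_{n+1}\in W$. As $z_n\in W$ infinitely often, (P2) follows by induction.

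**Step (2): (P2) implies (P3).** The sequence $(\theta_n)$ now stays in a compact set $Q\subset\Theta$, and (5) holds for large $n$. Suppose that there are two cluster points $\xi\ne\zeta$, labelled so that $K(\xi)\le K(\zeta)$.

Take a smooth function $f$ equal to $1$ near $\zeta$ and to $0$ near every other point of the finite set $Z\cup\{\xi\}$. Since $\nabla f$ vanishes near $Z$, there is $M\ge0$ with $|\nabla f|\le M|\nabla K|$ on $Q$. The function $V=(M+1)K+f$ then satisfies

$$\nabla V\cdot\nabla K\ge|\nabla K|^2\ \text{ on }Q,\qquad V(\xi)<V(\zeta).$$

Choose $a\notin V(Z)$ with $V(\xi)<a<V(\zeta)$. The sequence $(z_n)$ visits $\{V<a\}$ infinitely often, so by Lemma 1 and (5) it eventually stays there. This gives $V(\zeta)\le a$, a contradiction.

Thus $\theta_n$ and $z_n$ converge to a point $\theta_\infty\in Q$. By (5), the series $\sum\gamma_n\nabla K(\theta_n)$ converges. Since $\sum\gamma_n=\infty$, this forces $\nabla K(\theta_\infty)=0$.

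**Conclusion.** (P3) implies (P1), because equilibria are enclosed. Finally, let $w$ be enclosed. If (P2) failed, $w$ would be a cluster point, contrary to Step (1). So (P2) and (P3) hold. ■

**What the proof uses:** once (2) is written, $K$ only needs to be $C^1$, and the positive gains only need to satisfy $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Neither convexity nor (T.a) plays a role. □

**Other mean fields:** the brevity of Step (2) does not depend on the gradient structure or on (iii). Replace $\nabla K(\theta_n)$ in (2) by $h(\theta_n)$, with $h$ continuous. Suppose that $\nabla K\cdot h>0$ outside a closed set $Z$ such that $K(Z)$ has empty interior, as in case (A) of (Fort et al., 2016, Proposition 4.6). Lemma 1 holds with $h$ in place of $\nabla K$, by the same proof. We claim that under (T.c) and (P2), every cluster point lies in $Z$.

Indeed, let $\zeta\notin Z$ be a cluster point. It is not the limit of $(\theta_n)$, since $h(\zeta)\neq0$, so there is another cluster point $\xi$. Take a smooth $f$ with $f(\zeta)=1$ and with compact support disjoint from $Z\cup\{\xi\}$. For large $M$, the function $V=MK+f$ satisfies $\nabla V\cdot h>0$ on $Q\setminus Z$ and $V(\xi)\ne V(\zeta)$. Moreover $V(Z)=M\,K(Z)$ has empty interior. A level $a\notin V(Z)$ strictly between $V(\xi)$ and $V(\zeta)$ gives the same contradiction as in Step (2). □

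## 4 Application to the choice of the restart point

This section is not needed for Theorem 1. It determines how far the condition on $w$ can be relaxed.

### 4.1 An exact criterion

Let $u:[0,T)\to\Theta$ be the maximal solution of

$$\dot u=-\nabla K(u),\qquad u(0)=w .$$

Call $w$ *confined* if $u$ stays in a compact subset of $\Theta$. An enclosed point is confined, because $K\circ u$ is nonincreasing.

Note also that the interiors of convex barriers satisfying (T.a) cover $\Theta$. Indeed, each point is interior to a simplex in $\Theta$, and the vertices of that simplex lie in a common $C_s$.

**Proposition 1** *Suppose that **(S)** and **(T.b)** hold, that the equilibria are isolated, and that $w\in C_0$.*

*(a) Let $w$ be confined. If the interiors of the $C_s$ cover $\Theta$ and **(T.c)** holds, then the algorithm (3)-(4) converges a.s. to an equilibrium.*

*(b) Let $w$ not be confined, and suppose that $v(\theta)=\mathbb E\big(|\varepsilon_{n+1}|^2\mid\theta_n=\theta\big)$ is bounded on compact subsets of $\Theta$. Then there are gains (4) and convex barriers, beginning with the given $C_0$, with the following property. For $\theta_0=w$, Conditions **(T.a-b-c)** hold, and yet with probability at least $1/2$ the algorithm is truncated infinitely often and does not converge to an equilibrium.*

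Both parts rest on the classical comparison between an Euler scheme and its ODE, as in (Kushner and Clark, 1978). Given a time $m$, write $t_n=\gamma_m+\dots+\gamma_{n-1}$ for $n\ge m$, with $t_m=0$.

**Lemma 2** *Let $0\le\tau<T$, let $Q\subset\Theta$ be compact and let $\eta>0$. There is $\delta\in(0,1]$, independent of the gains and the barriers, with the following property. Suppose that $\theta_m=w$, that $t_n\le\tau$, and that for each $m\le k<n$, step $k$ is not truncated and*

$$\theta_k\in Q,\qquad\gamma_k\le\delta,\qquad\Big|\sum_{i=m}^k\gamma_i\varepsilon_{i+1}\Big|\le\delta. \tag{6}$$

*Then $|\theta_n-u(t_n)|\le\eta$.*

**Proof.** The convex hull of $Q\cup u([0,\tau])$ is compact in $\Theta$. On it, $\nabla K$ is bounded by some $M$ and is Lipschitz with some constant $L$. For $m\le l\le n$,

$$\theta_l-u(t_l)=-\sum_{k=m}^{l-1}\gamma_k\varepsilon_{k+1}-\sum_{k=m}^{l-1}\int_{t_k}^{t_{k+1}}\big[\nabla K(\theta_k)-\nabla K(u(t))\big]\,dt .$$

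So $e_l=|\theta_l-u(t_l)|$ satisfies $e_l\le\delta(1+LM\tau)+L\sum_{k=m}^{l-1}\gamma_ke_k$. The discrete Gronwall inequality gives $e_n\le\delta(1+LM\tau)\exp(L\tau)$, which is at most $\eta$ for small $\delta$. ■

**Proof of Proposition 1.**

**Part (a).** Here $T=\infty$, and $K(u(\tau))<\alpha_2$ for some $\tau$. Otherwise $|\nabla K|$ would be bounded away from zero on the compact closure of the orbit, and $K(u(t))$ would tend to $-\infty$.

Choose $\eta>0$ and $s$ such that the closed $2\eta$-neighbourhood $Q$ of $u([0,\tau])$ lies in $C_s$, and $K<\alpha_2$ on the closed ball $G$ of radius $2\eta$ about $u(\tau)$. Take $\delta$ from Lemma 2.

Consider a path on which the series in (T.c) converges and infinitely many steps are truncated. Every sufficiently late restart time $m$ has $\theta_m=w$ and $\sigma(m)\ge s$. It also satisfies, for all $k\ge m$, the last two bounds in (6) and

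$$\gamma_k\sup_Q|\nabla K|+|\gamma_k\varepsilon_{k+1}|\le\eta .$$

We argue by induction on $n\ge m$, as long as $t_n\le\tau$. Lemma 2 gives $|\theta_n-u(t_n)|\le\eta$. Hence $\theta_n$ and $\theta'_{n+1}$ lie in $Q$, and step $n$ is not truncated.

For the last such $n$ we have $\tau-t_n<\gamma_n$, so $|u(t_n)-u(\tau)|\le\eta$ and $\theta_n\in G$. Since $m$ is arbitrarily large, $G$ contains a cluster point, which is enclosed. This contradicts Step (1) of Theorem 1. Therefore (P2), and with it (P3), holds a.s.

**Part (b).** Take convex compact sets $Q_j$ with union $\Theta$, such that $C_0\subset\operatorname{int}Q_0$ and $Q_j\subset\operatorname{int}Q_{j+1}$. Choose $\tau_j<T$ with $u(\tau_j)\notin Q_j$, and put

$$\eta_j=\tfrac13\,d\big(u(\tau_j),Q_j\big),\qquad v_j=\sup_{Q_j}v .$$

Let $\delta_j$ be given by Lemma 2 for $(\tau_j,Q_j,\eta_j)$. Reduce it so that, on $[0,\tau_j]$, the solution $u$ moves by at most $\eta_j$ in time $\delta_j$.

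Fix $B$ and $\alpha$. Choose $A$ small, and then integers $0=N_0<N_1<\cdots$, so that for all $j\ge0$,

$$\gamma_{N_j}\le\delta_j,\qquad \frac{4v_j}{\delta_j^2}\sum_{k\ge N_j}\gamma_k^2\le2^{-j-2}. \tag{7}$$

Extend $C_0$ to any increasing sequence of convex compact sets with union $\Theta$, such that $C_s\subset Q_j$ whenever $s<N_{j+1}$.

Since $\sigma(n)\le n$, we have $\theta_n\in Q_j$ for $n<N_{j+1}$. By (7), $\sum\gamma_n^2\,\mathbb E|\varepsilon_{n+1}|^2<\infty$. So (T.c) follows from the a.s. convergence of $L^2$-bounded martingales.

The maximal inequality for a martingale $(S_l)$ reads $\mathbb P(\sup_l|S_l|>c)\le c^{-2}\sup_l\mathbb E|S_l|^2$. Together with (7), it shows that with probability at least $1/2$,

$$\Big|\sum_{k=N_j}^{l}\gamma_k\varepsilon_{k+1}\mathbf 1_{\{\theta_k\in Q_j\}}\Big|\le\frac{\delta_j}2\qquad\text{for all }j\ge0\text{ and }l\ge N_j. \tag{8}$$

Suppose that (8) holds and that only finitely many steps are truncated. Let $m$ be the last restart time, or $m=0$ if there is none, so that $\theta_m=w$. Define $j$ by $N_j\le\sigma(m)<N_{j+1}$. Then $m\ge N_j$, and $\theta_k\in Q_j$ for all $k\ge m$. By (7) and (8), condition (6) holds with $Q_j$ and $\delta_j$ for all $k\ge m$.

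For the last $n$ with $t_n\le\tau_j$, Lemma 2 now gives $|\theta_n-u(\tau_j)|\le2\eta_j$. This contradicts $\theta_n\in Q_j$. So (P2) fails on the event (8), and by Theorem 1, (P3) fails a.s. on that event. ■

### 4.2 A Gaussian counterexample

Case (b) does occur. Take

$$\Theta=\{(b,c)\in\mathbb R^2:\ b-c<1\},\qquad\theta_*=(0,0),\qquad Y\sim\mathcal N\big(\theta,\operatorname{diag}(1,\tfrac12)\big).$$

Let $X$ consist of $Y$ and an independent, unobserved $\mathcal N(0,1)$ variable. Assumptions (S) hold, and

$$K(b,c)=\tfrac12b^2+c^2,\qquad Z=\{(0,0)\},\qquad v\equiv3 .$$

On the ellipse $\frac12b^2+c^2\le\frac14$, the Cauchy-Schwarz inequality gives $b-c\le\sqrt3/2<1$. Hence $C=\{K\le\frac14\}$ is compact in $\Theta$. Let $w=(8,8)$, and let $C_0$ be the convex hull of $C\cup\{w\}$. Then (T.b) holds with $\alpha_1=\frac18$ and $\alpha_2=\frac14$.

The orbit of $w$ is $u(t)=(8e^{-t},8e^{-2t})$. At $t=\log2$ this formula gives $(4,2)\notin\Theta$, so the orbit reaches $\partial\Theta$ earlier and $w$ is not confined. Proposition 1(b) therefore yields an algorithm that satisfies (i)-(iii) of Theorem 1, has $w\in C_0$, and fails to converge to an equilibrium with probability at least $1/2$.
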